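# Regularized least squares with heavy-tailed noise is minimax optimal exactly up to a critical confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of kernel ridge regression depends on the confidence level $1-\delta$ when the noise has polynomial tails. We first extend the excess risk bound of Mollenhauer, Mücke, Meunier and Gretton from integer moments $q\ge3$ to weak moments of any real order $q>1$, and we separate $\log(1/\delta)$ from the effective dimension. For Pareto-type noise and regular kernels, we then identify the high quantiles of the excess risk with leading constant one. Under source and capacity conditions, we find the exact order of the worst-case quantile for all sample sizes and all $\delta\le1/60$. Neither oracle tuning nor any other estimator that is linear in the responses improves this order. For $q\ge2$, it follows that ridge regression is minimax optimal if and only if $\delta$ is at least of the order of an explicit power of the sample size.

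**Keywords.** Kernel ridge regression • heavy-tailed noise • risk quantiles • lower bounds

**2020 Mathematics Subject Classification.** 62G08 • 62G35 • 60F10

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\mathbb R$ with
$$Y=f_\star(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0 .$$
From $n$ independent copies $(X_i,Y_i)$ and a reproducing kernel Hilbert space $\mathcal H$, one forms the ridge estimate
$$\widehat f_\alpha:=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\alpha\|f\|_{\mathcal H}^2,\qquad \widehat f_\infty:=0 .$$
Write $\pi$ for the law of $X$ and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. The excess risk of $f$ is
$$\mathbb E\big[(Y-f(X))^2-(Y-f_\star(X))^2\big]=\|f-f_\star\|_\pi^2 .$$
For bounded $f$ and $f_\star$, this identity only requires $\varepsilon$ to be integrable. The best bound on a random variable $W$ that holds with confidence $1-\delta$ is its quantile
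$$\mathfrak q_\delta(W):=\inf\{r:\ \mathbb P[W>r]\le\delta\}.$$
We study this quantile for $W=\|\widehat f_\alpha-f_\star\|_\pi$, jointly in $n$ and $\delta$.

**Heavy-tailed noise.** We assume $\mathbb P[|\varepsilon|>y\mid X]\le Qy^{-q}$ for a real $q>1$. This is weaker than a bound on the conditional $q$-th moment. It allows infinite variance, and for $q\ne2$ it covers Student and Pareto laws at their true tail index.

**Prior work: Fuk–Nagaev bounds.** For light-tailed noise, smoothness $\nu\in[1/2,1]$ and eigenvalue decay $j^{-1/p}$, the optimal rate for the error is $n^{-\nu/(2\nu+p)}$ [2]. Mollenhauer, Mücke, Meunier and Gretton [1] showed that a conditional moment of integer order $q\ge3$ suffices. Their Proposition 4.3 bounds the error, up to constants and a lower order term, by
$$\alpha^\nu+\sqrt{\frac{\mathcal N(\alpha)\log(2/\delta)}n}+\Big(\frac{\mathcal N(\alpha)\,\alpha^{1-q/2}}{\delta n^{q-1}}\Big)^{1/q},\tag{1.1}$$
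where $\mathcal N$ is the effective dimension. Their Corollary 4.4 deduces the rate $(\log(2/\delta)/n)^{\nu/(2\nu+p)}$ for $n\ge n_0(\delta)$.

Mollenhauer and Fiedler [4] extended the underlying Fuk–Nagaev inequality to real $q>2$ and to martingales. Wang [5] combined the approach with an embedding condition to treat random features and misspecified targets. Bayer and Kellermann [6] applied it to signature kernels. These regression results recover a light-tailed rate, with a logarithmic factor in $\delta$, once $n$ exceeds a threshold depending on $\delta$. They do not show how the error actually depends on $\delta$, or whether optimality is lost below the threshold.

**Overview of contributions.**

1. Proposition 3.1 improves (1.1). It holds under weak moments of any order $q>1$, it replaces the product $\mathcal N(\alpha)\log(2/\delta)$ by a sum, and its polynomial term is never of larger order.
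2. Theorem 3.2 gives an asymptotically exact formula for the quantile. The excess risk is the sum of the squared bias, the variance and an explicit contribution of a single outlier, each with coefficient one.
3. Theorem 4.2 gives matching upper and lower bounds for all $n$ and all $\delta\le1/60$. In the setting of [1], the worst-case quantile of optimally tuned ridge regression has the exact order
$$\min\Big\{1,\ n^{-\frac{\nu}{2\nu+p}}+(\delta n^{q-1})^{-\frac{\nu}{\nu q+p+q/2-1}}\Big\}.$$
The lower bound holds for oracle tuning and for all linear estimators. A single data-driven parameter choice attains this order for all $\delta$ (Proposition 4.4).
4. Corollary 4.3 shows that, in the same setting, ridge regression is minimax optimal if and only if
$$\delta\gtrsim n^{-(q-2)(\nu+p-1/2)/(2\nu+p)} .$$

**Practical implications, future work and limitations.** Above the critical value of $\delta$, higher confidence does not affect the rate and requires no additional regularization. Below it, the loss is polynomial, and no method of selecting $\alpha$ removes it. Like [1], we treat bounded kernels and well-specified targets. Our parameter choice rule needs the source condition to be known. For $q<2$ we determine the performance of ridge regression and of linear estimators, but we make no claim about the unrestricted minimax risk.

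**Other related work.** Additive dependence on dimension and confidence is known for subgaussian noise [9]. We obtain it for heavy tails from the inequality of Einmahl and Li [8]. Exact bias–variance asymptotics in probability appear in [10]. The third term in Theorem 3.2 is a Hilbert space form of the single big jump principle [11]. Polynomial lower bounds in $\delta$ are known for the empirical mean [12] and for finite-dimensional stochastic gradient descent [13], and our lower bounds share their use of a rare large noise value. Least squares over general function classes with heavy tails is studied in [14, 15]. Our parameter choice is a variant of Lepskii's principle in the empirical norms of [16]. The competing estimator in Corollary 4.3 uses the confidence boosting of [17].

**Structure of this paper.** Section 2 fixes notation and assumptions. Section 3 treats a given kernel and regularization parameter. Section 4 derives the worst-case rates. Section 5 states the two probabilistic tools. All proofs are in the appendices.

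## 2 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the constants in the assumptions, never on $n$, $\delta$ or $\alpha$. The symbol $\sim$ means that the ratio tends to one.

### 2.1 Reproducing kernel Hilbert space

**Assumption 2.1 (Kernel).** The space $\mathcal H$ is separable. Its kernel $k$ is measurable and satisfies $k(X,X)\le\kappa^2$ almost surely.

This assumption is in force throughout. Let $\phi(x):=k(\cdot,x)$, and let $I_\pi:\mathcal H\to L^2(\pi)$ be the embedding. The integral operator is $\mathcal T:=I_\pi I_\pi^*$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$. The covariance operator and its empirical version are
$$\mathcal C:=I_\pi^*I_\pi=\mathbb E[\phi(X)\otimes\phi(X)],\qquad \widehat{\mathcal C}:=\frac1n\sum_{i=1}^n\phi(X_i)\otimes\phi(X_i).$$
We put $\mathcal C_\alpha:=\mathcal C+\alpha\,\mathrm{Id}$ and $\widehat{\mathcal C}_\alpha:=\widehat{\mathcal C}+\alpha\,\mathrm{Id}$.

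**Leverage and influence.** Define
$$\ell_\alpha(x):=\|\mathcal C_\alpha^{-1/2}\phi(x)\|_{\mathcal H}^2,\qquad g_\alpha(x):=I_\pi\mathcal C_\alpha^{-1}\phi(x)\in L^2(\pi),$$
and, for $r>0$,
$$\mathcal N_r(\alpha):=\mathbb E\,\ell_\alpha(X)^{r/2},\qquad \mathcal M_r(\alpha):=\mathbb E\,\|g_\alpha(X)\|_\pi^r,\qquad \mathcal N_\infty(\alpha):=\operatorname{ess\,sup}\ell_\alpha(X).$$
The effective dimension is $\mathcal N(\alpha):=\mathcal N_2(\alpha)=\sum_j\mu_j/(\mu_j+\alpha)$, while $\mathcal M_2(\alpha)=\sum_j\mu_j^2/(\mu_j+\alpha)^2$. Since $\|I_\pi\mathcal C_\alpha^{-1/2}\|\le1$, we have
$$\|g_\alpha(X)\|_\pi^2\le\ell_\alpha(X)\le\kappa^2/\alpha,\qquad \mathbb E[g_\alpha(X)\otimes g_\alpha(X)]\preceq\mathrm{Id}.\tag{2.1}$$

### 2.2 Ridge regression

For $f_\star\in\mathcal H$, the population solution is $f_\alpha:=\mathcal C_\alpha^{-1}\mathcal Cf_\star$. The normal equations give
$$\widehat f_\alpha-f_\star=\widehat{\mathcal C}_\alpha^{-1}(\xi-\alpha f_\star),\qquad \xi:=\frac1n\sum_{i=1}^n\varepsilon_i\phi(X_i).\tag{2.2}$$
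We also use the observable norm
$$\|f\|_{n,\alpha}^2:=\|\widehat{\mathcal C}_\alpha^{1/2}f\|_{\mathcal H}^2=\frac1n\sum_{i=1}^nf(X_i)^2+\alpha\|f\|_{\mathcal H}^2 .$$

### 2.3 Distributional assumptions

**Assumption 2.2 (Tail condition).** For some real $q>1$ and $Q>0$, almost surely
$$\mathbb E[\varepsilon\mid X]=0,\qquad \mathbb P[|\varepsilon|>y\mid X]\le Qy^{-q}\quad\text{for all }y>0.\tag{TAIL}$$
If $q\ge2$, the condition includes $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$ for some $\sigma>0$. If $q<2$, no variance is assumed, and we set $\sigma:=0$ in all formulas.

By Markov's inequality, the moment condition of [1] implies (TAIL).

**Assumption 2.3 (Source condition).** For some $\nu\in[1/2,1]$ and $R>0$,
$$f_\star=\mathcal T^\nu h\quad\text{with }\|h\|_\pi\le R.\tag{SRC}$$

Using the polar decomposition $I_\pi=U\mathcal C^{1/2}$, we identify $f_\star$ with $\mathcal C^{\nu-1/2}U^*h\in\mathcal H$. Spectral calculus gives
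$$\|f_\star\|_{\mathcal H}\le R\kappa^{2\nu-1},\qquad \alpha\|\mathcal C_\alpha^{-1/2}f_\star\|_{\mathcal H}\le R\alpha^\nu .\tag{2.3}$$
The case $\nu>1$ is covered in Remark 4.5.

## 3 Excess risk bound and exact quantiles

We begin with a nonasymptotic bound that needs no assumption on the eigenvalues.

**Proposition 3.1 (Main excess risk bound).** *Assume (TAIL) and (SRC). Let $\delta\in(0,1)$, $\alpha>0$ and*
$$n\ge12\,\mathcal N_\infty(\alpha)\log\frac{16(1+\mathcal N(\alpha))}\delta.\tag{3.1}$$
*Then, with probability at least $1-\delta$,*
$$\|\widehat f_\alpha-f_\star\|_\pi\le2R\alpha^\nu+c_q\left(\sigma\sqrt{\frac{\mathcal N(\alpha)+\log(4/\delta)}n}+\Big(\frac{Q\,\mathcal N_q(\alpha)}{\delta n^{q-1}}\Big)^{1/q}\right),$$
*where $c_q$ depends only on $q$.*

For $q\ge2$, (2.1) gives $\mathcal N_q(\alpha)\le(\kappa^2/\alpha)^{q/2-1}\mathcal N(\alpha)$, so this bound implies (1.1). The sample size condition of [1, Proposition 4.3] forces both $n\ge2\kappa^2\alpha^{-1}\log(2/\delta)$ and $n\ge4\kappa^2\alpha^{-1}\mathcal N(\alpha)\log^2(2/\delta)$. It therefore implies (3.1) up to a numerical factor.

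**Exact asymptotics.** For noise whose tail is asymptotically a power, the quantile itself can be computed.

**Theorem 3.2 (Exact quantiles).** *Let $f_\star\in\mathcal H$. Let $\varepsilon$ be centered and independent of $X$, with $y^q\,\mathbb P[|\varepsilon|>y]\to Q_0\in(0,\infty)$ as $y\to\infty$, where $q>1$ and $q\ne2$. Put $\sigma^2:=\mathbb E\varepsilon^2$ if $q>2$ and $\sigma:=0$ if $q<2$. Suppose that $\alpha=\alpha_n$ and $\delta=\delta_n\to0$ satisfy*

- (a) $\mathcal N_\infty(\alpha)\log(n/\delta)=o(n)$,
- (b) $\log(1/\delta)=o(\mathcal N(\alpha))$,
- (c) $\mathcal N_\infty(\alpha)^{(q/2-1)_+}=o(\mathcal N_q(\alpha))$,
- (d) $\mathcal N(\alpha)=O(\mathcal M_2(\alpha))$ *and* $\mathcal N_q(\alpha)=O(\mathcal M_q(\alpha))$.

*Then, as $n\to\infty$,*
$$\mathfrak q_\delta\big(\|\widehat f_\alpha-f_\star\|_\pi^2\big)\ \sim\ \|f_\alpha-f_\star\|_\pi^2+\frac{\sigma^2\mathcal M_2(\alpha)}n+\Big(\frac{Q_0\,\mathcal M_q(\alpha)}{\delta n^{q-1}}\Big)^{2/q}.\tag{3.2}$$

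Condition (c) prevents the influence of an outlier from concentrating on a few directions. Condition (d) says that leverage and influence have comparable moments.

Call $(k,\pi)$ *regular* if $\mu_j\asymp j^{-1/p}$ and $\mathcal N_\infty(\alpha)\lesssim\alpha^{-p}$ for some $p\in(0,1)$. The second requirement follows from the first when the eigenfunctions are uniformly bounded. This is the case for periodic Sobolev kernels with uniform design.

**Corollary 3.3 (Regular kernels).** *Let $(k,\pi)$ be regular, let $\alpha\asymp n^{-s}$ with $0<s<1/p$, and let $\delta\to0$ with $\log(1/\delta)=O(\log n)$. Then (a)–(d) hold.*

**Confidence regimes.** For periodic Sobolev kernels with uniform design, $\|g_\alpha(x)\|_\pi$ does not depend on $x$. The right side of (3.2) then equals
$$\|f_\alpha-f_\star\|_\pi^2+\frac{\mathcal M_2(\alpha)}n\Big(\sigma^2+\frac{(Q_0n/\delta)^{2/q}}n\Big).$$
Here $(Q_0n/\delta)^{1/q}$ is the asymptotic quantile of $\max_i|\varepsilon_i|$. Thus the confidence level acts by inflating the noise variance. For $q>2$, the quantile is constant in $\delta$ to first order as long as $\delta\gg n^{1-q/2}$, and the outlier term exceeds the variance term once $\delta<Q_0\sigma^{-q}n^{1-q/2}$.

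## 4 Capacity dependent bounds and exact rates

**Assumption 4.1 (Capacity).** For some $0<p\le b\le1$ and $D>0$,
$$\mathcal N(\alpha)\le D\alpha^{-p}\quad\text{and}\quad\mathcal N_\infty(\alpha)\le D\alpha^{-b}\qquad\text{for all }\alpha>0.\tag{CAP}$$

The eigenvalue decay $\mu_j\lesssim j^{-1/p}$, $p<1$, assumed in [1] implies (CAP) with $b=1$, by [7, Lemma 11] and (2.1). The choice $p=b=1$ is always admissible and corresponds to the capacity-free setting. Smaller values of $b$ express embedding properties as in [7].

Let $\mathcal P$ be the class of all kernels and laws that satisfy Assumption 2.1, (TAIL), (SRC) and (CAP) with given constants. Estimators may use the kernel, these constants and $\delta$. An estimator is *linear* if it has the form $\sum_iY_iw_i$, where the $w_i\in L^2(\pi)$ are measurable functions of $X_1,\dots,X_n$. We allow the $w_i$ to depend on $\pi$ as well.

Define
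$$\beta:=\begin{cases}p,&q\le2,\\ b,&q>2,\end{cases}\qquad \gamma:=p+\Big(\frac q2-1\Big)\beta,$$
and
$$\alpha(n,\delta):=\max\Big\{n^{-\frac1{2\nu+p}},\ (\delta n^{q-1})^{-\frac1{\nu q+\gamma}}\Big\},\qquad \rho(n,\delta):=\min\{1,\alpha(n,\delta)^\nu\}.$$

**Theorem 4.2 (Exact rates).** *There is a constant $C\ge1$ such that the following holds for all $n\ge1$.*

*(i) Let $\delta\in(0,1)$. Take $\alpha=C\alpha(n,\delta)$ if $\alpha(n,\delta)\le1$, and $\alpha=\infty$ otherwise. Then*
$$\sup_{\mathcal P}\ \mathfrak q_\delta\big(\|\widehat f_\alpha-f_\star\|_\pi\big)\lesssim\rho(n,\delta).$$

*(ii) For $\delta\le1/60$,*
$$\sup_{\mathcal P}\ \mathfrak q_\delta\Big(\inf_{0<\alpha\le\infty}\|\widehat f_\alpha-f_\star\|_\pi\Big)\gtrsim\rho(n,\delta).$$

*(iii) For $\delta\le1/60$ and every linear estimator $\widehat f$,*
$$\sup_{\mathcal P}\ \mathfrak q_\delta\big(\|\widehat f-f_\star\|_\pi\big)\gtrsim\rho(n,\delta).$$

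*Both lower bounds remain valid on the subclass with $\mathbb E[|\varepsilon|^q\mid X]\le Q$.*

The infimum in (ii) is taken after seeing the data and $f_\star$. Hence (ii) applies to every parameter choice rule, including cross-validation.

**The critical confidence level.** The two terms of $\alpha(n,\delta)$ coincide at
$$\delta_\star(n):=n^{-\frac{(q-2)(\nu+p-\beta/2)}{2\nu+p}},$$
and therefore
$$\rho(n,\delta)=\min\Big\{1,\ n^{-\frac\nu{2\nu+p}}\max\{1,\delta_\star(n)/\delta\}^{\frac\nu{\nu q+\gamma}}\Big\}.\tag{4.1}$$
For $\delta\ge\delta_\star(n)$, neither the rate nor the schedule depends on $\delta$. This removes the logarithmic factor from [1, Corollary 4.4].

To compare with arbitrary estimators, let
$$r_\star(n,\delta):=\inf_{\widehat f}\ \sup_{\mathcal P}\ \mathfrak q_\delta\big(\|\widehat f-f_\star\|_\pi\big).$$

**Corollary 4.3 (Range of minimax optimality).** *Let $q\ge2$, and let $\delta_n\le1/60$ satisfy $\log(1/\delta_n)=o(n)$. Then*
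$$\rho(n,\delta_n)=O\big(r_\star(n,\delta_n)\big)\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\ \delta_n/\delta_\star(n)>0 .$$
*If $q>2$ and $\log(1/\delta_n)=O(\log n)$, then $r_\star(n,\delta_n)$ has the exact order $n^{-\nu/(2\nu+p)}$.*

For example, take $\nu=p=1/2$, $b=1$ and $q=4$. Then $\delta_\star(n)=n^{-2/3}$. At $\delta=1/n$, the best ridge estimate has error of order $n^{-2/7}$, while the minimax order is $n^{-1/3}$.

**One estimator for all confidence levels.** Below $\delta_\star(n)$, the schedule in Theorem 4.2(i) depends on $\delta$ and on the noise. This can be avoided. Let $\mathcal A:=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. Call $\alpha\in\mathcal A$ *admissible* if
$$\|\widehat f_\alpha\|_{\mathcal H}\le R(\kappa^{2\nu-1}+3)\quad\text{and}\quad\|\widehat f_\alpha-\widehat f_{\alpha'}\|_{n,\alpha'}\le6R\,(\alpha')^{\nu}\ \text{ for all }\alpha'\in\mathcal A,\ \alpha'\ge\alpha .$$
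Let $\widehat\alpha$ be the smallest admissible value, or $\infty$ if there is none. This rule uses only $\nu$, $R$ and $\kappa$.

**Proposition 4.4 (Confidence-free parameter choice).** *For all $n\ge1$ and $\delta\in(0,1)$,*
$$\sup_{\mathcal P}\ \mathfrak q_\delta\big(\|\widehat f_{\widehat\alpha}-f_\star\|_\pi\big)\lesssim\rho(n,\delta).$$

**Remark 4.5 (Saturation and fixed kernels).** For $\nu>1$, parts (i) and (ii) of Theorem 4.2 hold with $\nu$ replaced by $1$ in $\alpha(n,\delta)$ and $\rho(n,\delta)$. The kernels used for the lower bounds depend on $n$ and $\delta$. When $b=p$, part (iii) also holds for each fixed regular pair $(k,\pi)$. Both statements are proved at the end of Appendix A.4.

## 5 Fuk–Nagaev bounds and asymptotics in Hilbert spaces

Let $Z_1,\dots,Z_n$ be independent copies of a centered random variable $Z$ in a separable Hilbert space, and let $S:=\sum_iZ_i$. If $q\ge2$, we assume $\mathbb E\|Z\|^2<\infty$ and put
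$$v:=n\,\mathbb E\|Z\|^2,\qquad \lambda:=\sup_{\|u\|=1}n\,\mathbb E\langle Z,u\rangle^2 .$$
If $q<2$, we put $v:=\lambda:=0$. The first result follows from [8] by truncation.

**Proposition 5.1 (Confidence bound under weak moments).** *Let $q>1$, and assume $n\,\mathbb P[\|Z\|>y]\le Ay^{-q}$ for all $y>0$. Then, with probability at least $1-\delta$,*
$$\|S\|\le c_q\Big(\sqrt v+\sqrt{\lambda\log(2/\delta)}+(A/\delta)^{1/q}\Big).$$

**Sharp form.** In high dimension, a deterministic shift, the bulk of the sum and a single large summand are nearly orthogonal. Their squared norms then add.

**Proposition 5.2 (Quantiles of a shifted sum).** *Fix $q>1$ with $q\ne2$, and fix $K>0$. Let the law of $Z$, a vector $a$, and numbers $t>0$ and $\delta\to0$ depend on $n$. Put $\Psi^2:=\|a\|^2+v+t^2$, and assume:*

- (H1) $n\,\mathbb P[\|Z\|>yt]\le K\delta y^{-q}$ *for all $y>0$, and* $n\,\mathbb P[\|Z\|>yt]\sim\delta y^{-q}$ *for each fixed $y>0$;*
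- (H2) $\lambda\log(1/\delta)=o(\Psi^2)$;
- (H3) $\sup_{\|u\|=1}n\,\mathbb P[|\langle Z,u\rangle|>yt]=o(\delta)$ *for each fixed $y>0$.*

*Then, for every $\eta\in(0,1/6)$,*
$$\limsup_{n\to\infty}\ \delta^{-1}\,\mathbb P\big[\|a+S\|^2>(1+19\eta)\Psi^2\big]\le(1+\eta)^{-q},$$
$$\liminf_{n\to\infty}\ \delta^{-1}\,\mathbb P\big[\|a+S\|^2>(1-6\eta)\Psi^2\big]\ge(1-\eta)^{-q}.$$
*In particular, $\mathfrak q_\delta(\|a+S\|^2)\sim\Psi^2$.*

# Appendices

Appendix A proves the results of Sections 3 and 4. Appendix B contains the concentration bounds and proves the results of Section 5. It does not use Appendix A.

## A Proofs

We write
$$z(x):=\mathcal C_\alpha^{-1/2}\phi(x),\qquad \Sigma:=\mathbb E[z(X)\otimes z(X)],\qquad \widehat\Sigma:=\frac1n\sum_iz(X_i)\otimes z(X_i),$$
and $V(\alpha):=\|\mathcal C_\alpha^{-1/2}\xi\|_{\mathcal H}$. Then $\Sigma\preceq\mathrm{Id}$, $\operatorname{tr}\Sigma=\mathcal N(\alpha)$, and
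$$\mathcal C_\alpha^{-1/2}\widehat{\mathcal C}_\alpha\mathcal C_\alpha^{-1/2}=\mathrm{Id}-(\Sigma-\widehat\Sigma).\tag{A.1}$$

### A.1 Proof of Proposition 3.1

**The design.** Apply Lemma B.1 at level $\delta/2$. Under (3.1), it gives $\|\Sigma-\widehat\Sigma\|\le\sqrt{1/6}+1/18<1/2$ with probability at least $1-\delta/2$. By (A.1), this implies $\widehat{\mathcal C}_\alpha\succeq\frac12\mathcal C_\alpha$.

Whenever $\widehat{\mathcal C}_\alpha\succeq\frac12\mathcal C_\alpha$, we have $\|f\|_\pi\le\sqrt2\|f\|_{n,\alpha}$ for all $f\in\mathcal H$. By (2.2) and (2.3), we also have
$$\|\widehat f_\alpha-f_\star\|_{n,\alpha}=\|\widehat{\mathcal C}_\alpha^{-1/2}(\xi-\alpha f_\star)\|_{\mathcal H}\le\sqrt2\,\big(V(\alpha)+R\alpha^\nu\big).\tag{A.2}$$

**The noise.** Let $Z:=\varepsilon z(X)/n$. Conditioning on $X$ in (TAIL) gives
$$n\,\mathbb P[\|Z\|>y]\le Qn^{1-q}\mathcal N_q(\alpha)\,y^{-q}.$$
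Moreover, $v\le\sigma^2\mathcal N(\alpha)/n$ and $\lambda\le\sigma^2/n$. By Proposition 5.1, with probability at least $1-\delta/2$,
$$V(\alpha)\le c_q'\left(\sigma\sqrt{\frac{\mathcal N(\alpha)+\log(4/\delta)}n}+\Big(\frac{Q\,\mathcal N_q(\alpha)}{\delta n^{q-1}}\Big)^{1/q}\right).\tag{A.3}$$
A union bound completes the proof. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

The noise satisfies (TAIL) for some finite $Q$. We omit the argument $\alpha$ from $\mathcal N_r$ and $\mathcal M_r$. In $L^2(\pi)$, set
$$a:=I_\pi(f_\alpha-f_\star),\qquad Z:=\frac{\varepsilon\,g_\alpha(X)}n,\qquad t:=\Big(\frac{Q_0\mathcal M_q}{\delta n^{q-1}}\Big)^{1/q}.$$
Then $v=\sigma^2\mathcal M_2/n$, so $\Psi^2=\|a\|_\pi^2+v+t^2$ is the right side of (3.2).

By (b), $\mathcal N_\infty\ge\mathcal N\to\infty$. Conditions (c) and (d) then give $\mathcal M_q\to\infty$. We have
$$\log(1/\delta)/n=o(\Psi^2).\tag{A.4}$$
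For $q>2$, this follows from (b) and (d). For $q<2$, it holds because eventually $t^2\ge1/(\delta n)$.

**Verifying (H1)–(H3).** The inequality in (H1) holds with $K=Q/Q_0$. By (a), (c) and (d),
$$\frac{(nt)^q}{\mathcal N_\infty^{q/2}}\ge\frac{Q_0}\delta\cdot\frac n{\mathcal N_\infty}\cdot\frac{\mathcal M_q}{\mathcal N_\infty^{(q/2-1)_+}}\to\infty .$$
For fixed $y$, the threshold $nyt/\|g_\alpha(x)\|_\pi$ therefore tends to infinity uniformly in $x$ outside a null set. Conditioning on $X$ gives
$$n\,\mathbb P[\|Z\|>yt]\sim nQ_0\mathcal M_q(nyt)^{-q}=\delta y^{-q}.$$

Condition (H2) follows from (A.4), since $\lambda\le\sigma^2/n$ by (2.1).

For a unit vector $u$, (2.1) gives $\mathbb E|\langle g_\alpha(X),u\rangle|^q\le\mathcal N_\infty^{(q/2-1)_+}$, where Jensen's inequality is used if $q<2$. Hence
$$n\,\mathbb P[|\langle Z,u\rangle|>yt]\le K\delta y^{-q}\,\mathcal N_\infty^{(q/2-1)_+}/\mathcal M_q=o(\delta).$$
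This is (H3).

**Linearization.** Since $\alpha f_\alpha=\mathcal C(f_\star-f_\alpha)$, we have
$$\widehat f_\alpha-f_\alpha=\widehat{\mathcal C}_\alpha^{-1}(\xi+\Delta),\qquad\Delta:=(\widehat{\mathcal C}-\mathcal C)(f_\star-f_\alpha).$$
Also $S=I_\pi\mathcal C_\alpha^{-1}\xi$. If $\|\Sigma-\widehat\Sigma\|\le1/2$, inverting (A.1) gives
$$\big\|I_\pi(\widehat f_\alpha-f_\star)-(a+S)\big\|_\pi\le2\|\Sigma-\widehat\Sigma\|\,V(\alpha)+2\|\mathcal C_\alpha^{-1/2}\Delta\|_{\mathcal H}.\tag{A.5}$$
We bound the three random quantities on the right.

First, Lemma B.1 and (a) give a sequence $\vartheta_n\to0$ such that $\|\Sigma-\widehat\Sigma\|\le\vartheta_n$ with probability at least $1-\delta^2$. We may assume $\vartheta_n\ge\delta$.

Second, apply (A.3) with $\delta$ replaced by $\vartheta_n^{1/2}\delta$. By (d) and (A.4), we get $V(\alpha)=O(\vartheta_n^{-1/2}\Psi)$ outside an event of probability $o(\delta)$.

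Third, $\mathcal C_\alpha^{-1/2}\Delta$ is the centered average of the vectors $(f_\star-f_\alpha)(X_i)\,z(X_i)$. Their norm is at most $\kappa\|f_\star\|_{\mathcal H}\mathcal N_\infty^{1/2}$, and their second moment is at most $\mathcal N_\infty\|a\|_\pi^2$. Put $L:=\log(2/\delta^2)$. By (B.2), with probability at least $1-\delta^2$,
$$\|\mathcal C_\alpha^{-1/2}\Delta\|_{\mathcal H}\le\sqrt{\frac{\mathcal N_\infty L}n}\,\Big(2\kappa\|f_\star\|_{\mathcal H}\sqrt{L/n}+\sqrt2\|a\|_\pi\Big).$$
This is $o(\Psi)$ by (a) and (A.4).

Thus, outside an event of probability $o(\delta)$, the left side of (A.5) is bounded by a deterministic sequence that is $o(\Psi)$. Fix $\eta\in(0,1/7)$. For large $n$, Proposition 5.2 now gives
$$\mathbb P\big[\|\widehat f_\alpha-f_\star\|_\pi^2>(1+20\eta)\Psi^2\big]<\delta<\mathbb P\big[\|\widehat f_\alpha-f_\star\|_\pi^2>(1-7\eta)\Psi^2\big].$$
Letting $\eta\downarrow0$ proves (3.2). ∎

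**Proof of Corollary 3.3.** The eigenvalue condition gives $\mathcal M_2\asymp\alpha^{-p}$. For $r\ge2$, Jensen's inequality gives $\mathcal M_r\ge\mathcal M_2^{r/2}$. For $r<2$, (2.1) gives $\mathcal M_r\ge\mathcal M_2\,\mathcal N_\infty^{r/2-1}$. Since also $\mathcal M_r\le\mathcal N_r\le\mathcal N_\infty^{r/2}$, we obtain $\mathcal M_r\asymp\mathcal N_r\asymp\alpha^{-pr/2}$ for every fixed $r>0$. Together with $\mathcal N_\infty\asymp n^{sp}$ and $0<sp<1$, this yields (a)–(d). ∎

### A.3 Proofs of Theorem 4.2(i) and Proposition 4.4

Consider the event
$$\mathcal E(\alpha):=\big\{\widehat{\mathcal C}_\alpha\succeq\tfrac12\mathcal C_\alpha,\ V(\alpha)\le R\alpha^\nu\big\}.$$
Since $V$ is nonincreasing, $\mathcal E(\alpha)\subset\mathcal E(\alpha')$ for $\alpha'\ge\alpha$. On $\mathcal E(\alpha)$, (A.2) gives
$$\|\widehat f_\alpha-f_\star\|_{n,\alpha}\le3R\alpha^\nu,\qquad\|\cdot\|_\pi\le\sqrt2\,\|\cdot\|_{n,\alpha}.\tag{A.6}$$

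**Lemma A.1.** *There is $C\ge1$ such that $\mathbb P[\mathcal E(C\alpha(n,\delta))]\ge1-\delta$ throughout $\mathcal P$ whenever $\alpha(n,\delta)\le1$.*

*Proof.* Write $\alpha_0:=\alpha(n,\delta)$ and $\alpha:=C\alpha_0$. The implied constants below do not depend on $C$.

Since $\alpha_0\le1$, we have $\delta\ge n^{1-q}$. Also $\mathcal N(\alpha)\le Dn$. The logarithm in (3.1) is therefore $\lesssim\log(en)$. Moreover, $\mathcal N_\infty(\alpha)\le DC^{-b}n^{b/(2\nu+p)}$ and $b<2\nu+p$. So (3.1) holds for all $n$ once $C$ is large. As in Appendix A.1, the first condition in $\mathcal E(\alpha)$ then holds with probability at least $1-\delta/2$.

We have $\mathcal N_q\le\mathcal N^{q/2}$ for $q\le2$, and $\mathcal N_q\le\mathcal N\mathcal N_\infty^{q/2-1}$ for $q>2$. In both cases $\mathcal N_q(\alpha)\lesssim\alpha_0^{-\gamma}$. By (A.3), with probability at least $1-\delta/2$,
$$V(\alpha)\lesssim\sqrt{\frac{\alpha_0^{-p}+\log(en)}n}+(\delta n^{q-1}\alpha_0^\gamma)^{-1/q}\lesssim\alpha_0^\nu .$$
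This is at most $RC^\nu\alpha_0^\nu$ once $C$ is large. ∎

**Proof of Theorem 4.2(i).** If $\alpha(n,\delta)\le1$, combine Lemma A.1 with (A.6). Otherwise $\rho(n,\delta)=1$, and the error of $\widehat f_\infty$ is $\|f_\star\|_\pi\le R\kappa^{2\nu}$. ∎

**Proof of Proposition 4.4.** The norm constraint and (2.3) give $\|\widehat f_{\widehat\alpha}-f_\star\|_\pi\lesssim1$ for every sample. This settles the case $C\alpha(n,\delta)>1$.

Otherwise $C\alpha(n,\delta)\in[1/n,1]$, so there is $\alpha\in\mathcal A$ with $C\alpha(n,\delta)\le\alpha<2C\alpha(n,\delta)$. We work on $\mathcal E(\alpha)$, which has probability at least $1-\delta$. For $\alpha'\ge\alpha$, (A.6) and $\nu\ge1/2$ give
$$\|\widehat f_\alpha-\widehat f_{\alpha'}\|_{n,\alpha'}\le\sqrt{\alpha'/\alpha}\cdot3R\alpha^\nu+3R(\alpha')^{\nu}\le6R(\alpha')^{\nu}.$$
In addition, $\|\widehat f_\alpha-f_\star\|_{\mathcal H}\le3R\alpha^{\nu-1/2}\le3R$. Thus $\alpha$ is admissible, and $\widehat\alpha\le\alpha$. The admissibility of $\widehat\alpha$ and (A.6) give $\|\widehat f_{\widehat\alpha}-f_\star\|_{n,\alpha}\le9R\alpha^\nu$. Hence $\|\widehat f_{\widehat\alpha}-f_\star\|_\pi\le9\sqrt2R\alpha^\nu\lesssim\rho(n,\delta)$. ∎

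### A.4 Proof of Theorem 4.2(ii) and (iii)

#### A.4.1 Weights that recover signal also transmit noise

**Lemma A.2.** *Let $e_1,\dots,e_N$ be orthonormal in $L^2(\pi)$. Let $\Gamma\subset\mathcal X$ have mass $\omega\ge1/(2n)$, and suppose that $\sum_je_j^2\le(KN/\omega)\mathbf 1_\Gamma$ almost everywhere. Let $w_1,\dots,w_n\in L^2(\pi)$ be functions of the design, and assume that*
$$B_j:=\sum_ie_j(X_i)\langle w_i,e_j\rangle_\pi\quad\text{satisfies}\quad\mathbb E\min\{1,|B_j|\}\ge\tfrac14\quad\text{for all }j\le N.\tag{A.7}$$
*Put $\varepsilon_i:=\mathbf 1_\Gamma(X_i)\zeta_i$, where the $\zeta_i$ are independent copies of a variable $\zeta$, independent of the design. Let $\delta\le1/60$.*

*(1) If $\zeta$ is standard Gaussian, then*
$$\mathbb P\Big[\Big\|\sum_i\varepsilon_iw_i\Big\|_\pi\ge\frac1{100}\sqrt{\frac N{Kn}}\Big]>\delta .$$

*(2) There is a symmetric $\zeta$ with $\mathbb E|\zeta|^q\le q/(q-1)$ such that*
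$$\mathbb P\Big[\Big\|\sum_i\varepsilon_iw_i\Big\|_\pi\ge r\Big]>\delta,\qquad r:=\frac1{224\,n}\Big(\frac{n\omega}{4\delta}\Big)^{1/q}\sqrt{\frac N{K\omega}} .$$

*Proof.* Let $I:=\{i:X_i\in\Gamma\}$. The variable $N^{-1}\sum_j\min\{1,|B_j|\}$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. By Markov's inequality, $\mathbb P[|I|>14n\omega]\le1/14$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_j|B_j|\le\sqrt{KN/\omega}\,\sum_{i\in I}\|w_i\|_\pi .$$
Hence, with probability at least $1/14$, the design satisfies
$$|I|\le14n\omega,\qquad\sum_{i\in I}\|w_i\|_\pi\ge\frac18\sqrt{N\omega/K}.\tag{A.8}$$
We condition on such a design.

(1) Let $G:=\|\sum_i\varepsilon_iw_i\|_\pi^2$. By (A.8) and Cauchy–Schwarz, $\mathbb EG=\sum_{i\in I}\|w_i\|_\pi^2\ge N/(896Kn)$. For a Gaussian vector, $\mathbb EG^2\le3(\mathbb EG)^2$. The Paley–Zygmund inequality gives $\mathbb P[G\ge\mathbb EG/10]\ge0.27$. The claim follows because $0.27/14>1/60$.

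(2) Put $s:=4\delta/(n\omega)<1$ and $M:=s^{-1/q}$. Let $\zeta$ be symmetric with $|\zeta|=M\min\{1,s/T\}$, where $T$ is uniform on $(0,1)$. Then
$$\mathbb E|\zeta|^q\le M^q\Big(s+\frac s{q-1}\Big)=\frac q{q-1}.$$
Let $x_i:=M\|w_i\|_\pi/r$. By (A.8), $\sum_{i\in I}x_i\ge28n\omega$, and hence $\sum_{i\in I}x_i\mathbf 1\{x_i\ge1\}\ge14n\omega$. For $i\in I$ with $x_i\ge1$,
$$\mathbb P[\|\varepsilon_iw_i\|_\pi\ge r]=\min\{1,sx_i\}.$$
These probabilities sum to at least $\min\{1,14n\omega s\}=56\delta$. By independence,
$$\mathbb P\big[\max_i\|\varepsilon_iw_i\|_\pi\ge r\big]\ge1-e^{-56\delta}>28\delta .$$
For independent symmetric vectors, Lévy's inequality [19, Proposition 2.3] bounds the left side by $2\,\mathbb P[\|\sum_i\varepsilon_iw_i\|_\pi\ge r]$. The conditional probability of the claimed event thus exceeds $14\delta$. Multiplying by $1/14$ finishes the proof. ∎

#### A.4.2 The model

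It suffices to construct models that satisfy the assumptions with *some* constants independent of $n$ and $\delta$. To see this, multiply $k$ by $c\le1$ and $Y$ by $c'>0$. The constants $\kappa^2,D,R,Q,\sigma$ may then be replaced by $c\kappa^2,\ c^pD,\ c'c^{-\nu}R,\ (c')^qQ,\ c'\sigma$. This transformation preserves the family of ridge estimates and the class of linear estimators, and it multiplies errors by $c'$. Taking first $c$ and then $c'$ small places the models in $\mathcal P$.

Let $\mu:=\min\{1,\alpha(n,\delta)\}$, so that $1/n\le\mu\le1$ and $\rho(n,\delta)=\mu^\nu$. Put
$$N:=\lfloor\mu^{-p}\rfloor,\qquad\pi_0:=\mu^\beta/2,\qquad\Gamma:=\{1,\dots,N\}.$$
On $\mathcal X=\{0,1,\dots,N+1\}$, give mass $1/2$ to the point $0$, mass $\pi_0$ to each point of $\Gamma$, and the remaining mass to $N+1$. This is possible because $\beta\ge p$ implies $\omega:=N\pi_0\le1/2$. Note also that $n\pi_0\ge1/2$. Define
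$$e_j:=\pi(\{j\})^{-1/2}\mathbf 1_{\{j\}}\quad(0\le j\le N),\qquad k(x,x'):=\mu\sum_{j=0}^Ne_j(x)e_j(x').$$
The $e_j$ are orthonormal eigenfunctions with eigenvalue $\mu$. We have $k(x,x)\le2\mu^{1-\beta}\le2$ and
$$\mathcal N(\alpha)\le(N+1)(\mu/\alpha)^p\le2\alpha^{-p},\qquad\mathcal N_\infty(\alpha)\le2\mu^{-\beta}(\mu/\alpha)^b\le2\alpha^{-b}.$$
The functions $e_1,\dots,e_N$ satisfy the conditions of Lemma A.2 with $K=1$.

We claim that for any weights satisfying (A.7), there is a symmetric noise law, vanishing outside $\Gamma$ and with $q$-th moment bounded in terms of $q$ alone, such that
$$\mathbb P\Big[\Big\|\sum_i\varepsilon_iw_i\Big\|_\pi\ge c_0\mu^\nu\Big]>\delta\tag{A.9}$$
for a constant $c_0>0$.

If $\mu=n^{-1/(2\nu+p)}$, use part (1) of the lemma together with $N/n\ge\mu^{2\nu}/2$. Otherwise $\mu^{\nu q+\gamma}\le(\delta n^{q-1})^{-1}$, and we use part (2), where
$$r\asymp\Big(\frac{N\pi_0^{1-q/2}}{\delta n^{q-1}}\Big)^{1/q}\asymp(\delta n^{q-1}\mu^\gamma)^{-1/q}\ge\mu^\nu .$$
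This proves (A.9). For $q\ge2$, the bound on the $q$-th moment also bounds the variance.

#### A.4.3 Linear estimators

Let $\widehat f=\sum_iY_iw_i$. Suppose first that $\mathbb P[|B_j|<1/2]\ge1/2$ for some $j\in\Gamma$. Take $f_\star=\mu^\nu e_j$ and $\varepsilon=0$. Then (SRC) holds with $R=1$, and
$$\|\widehat f-f_\star\|_\pi\ge\mu^\nu|B_j-1|\ge\mu^\nu/2$$
with probability at least $1/2$.

If there is no such $j$, then (A.7) holds. Take $f_\star=0$ and apply (A.9). This proves (iii).

#### A.4.4 Oracle tuning

Take $f_\star=\mu^\nu e_0$ and noise that vanishes outside $\Gamma$. The $e_j$ have disjoint supports, so $\widehat f_\alpha=\sum_j\theta_j(\alpha)e_j$ with
$$\theta_j(\alpha)=\frac{\sum_ie_j(X_i)Y_i}{\sum_ie_j(X_i)^2+n\alpha/\mu}.$$

**Large $\alpha$.** Let $\alpha\ge\mu$. Since $\sum_ie_0(X_i)^2\le2n$, we have $0\le\theta_0(\alpha)\le\frac23\mu^\nu$. The error is at least $\mu^\nu/3$ for every sample.

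**Small $\alpha$.** Let $\alpha\le\mu$. Then $|\theta_j(\alpha)|\ge|\theta_j(\mu)|$ for every $j$, so
$$\|\widehat f_\alpha-f_\star\|_\pi^2\ge\sum_{j\in\Gamma}\theta_j(\mu)^2=\Big\|\sum_i\varepsilon_iw_i\Big\|_\pi^2,\qquad w_i:=\sum_{j\in\Gamma}\frac{e_j(X_i)\,e_j}{\sum_le_j(X_l)^2+n}.$$
The right side does not depend on $\alpha$.

For these weights, $B_j=n_j/(n_j+n\pi_0)\in[0,1]$, where $n_j$ counts the observations at $j$. Let $n'$ be binomial with parameters $(n-1,\pi_0)$. Size biasing and Jensen's inequality give
$$\mathbb EB_j=n\pi_0\,\mathbb E\frac1{1+n'+n\pi_0}\ge\frac{n\pi_0}{1+2n\pi_0}\ge\frac14 .$$
So (A.7) holds, and we may choose the noise as in (A.9). With probability greater than $\delta$, the error is then at least $\min\{c_0,1/3\}\mu^\nu$ for all $\alpha$ simultaneously. This proves (ii). ∎

**Proof of Remark 4.5.** Let $\nu>1$. The source condition implies the one with $\nu=1$ and radius $R\kappa^{2\nu-2}$, which gives (i). For (ii), use the model above for $\nu=1$, but give $e_0$ the eigenvalue $1$ and take $f_\star=e_0$. The bounds on $k$, $\mathcal N$ and $\mathcal N_\infty$ remain valid, and the source condition holds for every $\nu$. For $\alpha\ge\mu$, the error in the coordinate $e_0$ is at least $\mu/(2+\mu)\ge\mu/3$. The case $\alpha\le\mu$ is unchanged.

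For a fixed regular pair, let $e_1,\dots,e_N$ be its first $N=\lfloor\mu^{-p}\rfloor$ eigenfunctions, and let $\Gamma=\mathcal X$. Then $\mu_N\asymp\mu$ and $\sum_{j\le N}e_j^2\le2\ell_{\mu_N}\lesssim N$. Lemma A.2 with $\omega=1$ gives (A.9), because $\gamma=pq/2$. The argument of A.4.3 applies with the targets $R\mu_N^\nu e_j$ and with the noise multiplied by a small constant. ∎

### A.5 Proof of Corollary 4.3

**Lower bound on $r_\star$.** We recall the classical argument of Assouad. Use the design and kernel of A.4.2 with $\mu=n^{-1/(2\nu+p)}$. Take standard Gaussian noise and the targets $(2\sqrt n)^{-1}\sum_{j=1}^Ns_je_j$ with $s\in\{\pm1\}^N$. They satisfy (SRC) with $R=1$, because $N/n\le\mu^{2\nu}$.

If two sign vectors differ in one coordinate, the laws of the samples have Kullback–Leibler divergence $1/2$. Their total variation distance is thus at most $1/2$. Given any estimator $\widehat f$, estimate $s_j$ by the sign of $\langle\widehat f,e_j\rangle_\pi$. For some $s$, the expected fraction of wrong signs is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$, and in that case the squared error is at least $N/(32n)$. Therefore
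$$r_\star(n,\delta)\gtrsim n^{-\nu/(2\nu+p)}\qquad(\delta\le1/60).\tag{A.10}$$

**Upper bound on $r_\star$.** We claim that, uniformly over integers $1\le J\le n$,
$$r_\star(n,\delta)\lesssim\rho(m,\delta'),\qquad m:=\lfloor n/J\rfloor,\quad\delta':=\delta^{3/J}/8 .\tag{A.11}$$
If $\alpha(m,\delta')>1$, the zero estimator suffices.

Otherwise, form $J$ disjoint blocks of size $m$, and put $\alpha:=C\alpha(m,\delta')$. Let $\widehat f^{(j)}$ be the ridge estimate of block $j$, and let $\|\cdot\|_{(j)}$ be the norm $\|\cdot\|_{m,\alpha}$ of that block. Fix a dense sequence in $\mathcal H$. Output its first element $f$ that satisfies $\|f-\widehat f^{(j)}\|_{(j)}<4R\alpha^\nu$ for more than $2J/3$ blocks. Output $0$ if there is none.

Call a block good if $\mathcal E(\alpha)$ holds for it. By Lemma A.1, the probability that at least $J/3$ blocks are not good is at most $2^J(\delta')^{J/3}=\delta$. Outside this event, (A.6) shows that every element sufficiently close to $f_\star$ qualifies, so a qualifying $f$ exists. Any qualifying $f$ satisfies the inequality for at least one good block. By (A.6), $\|f-f_\star\|_\pi\le7\sqrt2R\alpha^\nu$. This proves (A.11).

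**Conclusion.** If $\liminf\delta_n/\delta_\star(n)>0$, then (4.1) and (A.10) give $\rho(n,\delta_n)=O(r_\star(n,\delta_n))$.

Conversely, suppose that $\delta_n/\delta_\star(n)\to0$ along a subsequence. Since $\delta_\star(n)\le1$, also $\delta_n\to0$ along it. We distinguish two kinds of indices.

- If $\alpha(n,\delta_n)\le1$, take $J=6$. By (A.11) and (4.1),
$$\frac{r_\star(n,\delta_n)}{\rho(n,\delta_n)}\lesssim\max\big\{\delta_n/\delta_\star(n),\ \sqrt{\delta_n}\big\}^{\nu/(\nu q+\gamma)}\to0 .$$
- If $\alpha(n,\delta_n)>1$, then $\rho(n,\delta_n)=1$. Take $J=\lceil\log(1/\delta_n)\rceil=o(n)$. Then $m\to\infty$ and $\delta'\ge e^{-3}/8$, so $r_\star(n,\delta_n)\to0$.

This proves the equivalence.

Finally, let $q>2$ and $\log(1/\delta_n)=O(\log n)$. Then $\delta_\star(n)$ is a negative power of $n$, so a fixed $J$ achieves $\delta_n^{3/J}\ge\delta_\star(n)$ for all large $n$. The last assertion follows from (4.1), (A.10) and (A.11). ∎

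## B Concentration bounds

### B.1 Inequalities from the literature

**Einmahl–Li inequality** [8, Theorem 4]. Let $W_1,\dots,W_n$ be independent and centered in a separable Hilbert space, with finite moments of some order $s>2$. Let $\Lambda:=\sup_{\|u\|=1}\sum_i\mathbb E\langle W_i,u\rangle^2$. For $\eta\in(0,1]$ and $x>0$,
$$\mathbb P\Big[\Big\|\sum_iW_i\Big\|\ge(1+\eta)\,\mathbb E\Big\|\sum_iW_i\Big\|+x\Big]\le e^{-x^2/(3\Lambda)}+c_{s,\eta}\,x^{-s}\sum_i\mathbb E\|W_i\|^s.\tag{B.1}$$

**Bennett inequality** [3, Lemma 2]. Let the $W_i$ be i.i.d. in a Hilbert space with $\|W_i\|\le M$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iW_i-\mathbb EW_1\Big\|\le\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\,\mathbb E\|W_1\|^2\log(2/\delta)}n}.\tag{B.2}$$

**Matrix Bernstein inequality** [18, Theorem 7.7.1]. Let the $W_i$ be independent centered symmetric matrices with $\|W_i\|\le M$ and $\sum_i\mathbb EW_i^2\preceq\mathbf V$. Applying the cited theorem to $\pm W_i$ gives, for $y\ge\|\mathbf V\|^{1/2}+M/3$,
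$$\mathbb P\Big[\Big\|\sum_iW_i\Big\|\ge y\Big]\le8\,\frac{\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{y^2/2}{\|\mathbf V\|+My/3}\Big).\tag{B.3}$$

### B.2 Concentration of empirical covariance operators

**Lemma B.1.** *Let $w:=\mathcal N_\infty(\alpha)/n$ and $x:=\log(8(1+\mathcal N(\alpha))/\delta)$. With probability at least $1-\delta$,*
$$\|\Sigma-\widehat\Sigma\|\le\sqrt{2wx}+2wx/3 .$$

*Proof.* Suppose first that the dimension is finite. The matrices $W_i:=(z(X_i)\otimes z(X_i)-\Sigma)/n$ satisfy $\|W_i\|\le w$ and $\sum_i\mathbb EW_i^2\preceq w\Sigma$. Let $u$ be a leading unit eigenvector of $\Sigma$, and put
$$\mathbf V:=w\big(\Sigma+(1-\|\Sigma\|)\,u\otimes u\big).$$
Then $\|\mathbf V\|=w$ and $\operatorname{tr}\mathbf V\le w(1+\mathcal N(\alpha))$. The value $y=\sqrt{2wx}+2wx/3$ is admissible in (B.3) and satisfies $y^2\ge2x(w+wy/3)$. This proves the claim in finite dimension.

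In general, apply this argument to $Pz(X_i)$ for finite-rank orthogonal projections $P\uparrow\mathrm{Id}$. The same bounds $w$ and $\mathcal N(\alpha)$ remain valid, and $\|P(\Sigma-\widehat\Sigma)P\|\uparrow\|\Sigma-\widehat\Sigma\|$. ∎

### B.3 Truncation and proof of Proposition 5.1

Assume $n\,\mathbb P[\|Z\|>y]\le Ay^{-q}$ for all $y>0$, and let $\tau>0$. Integrating the tail gives
$$\begin{aligned}
n\,\mathbb E\|Z\|^r\mathbf 1\{\|Z\|>\tau\}&\le\frac q{q-r}A\tau^{r-q}&&(0<r<q),\\
n\,\mathbb E\|Z\|^r\mathbf 1\{\|Z\|\le\tau\}&\le\frac r{r-q}A\tau^{r-q}&&(r>q).
\end{aligned}\tag{B.4}$$
Define
$$m_\tau:=n\,\mathbb E\,Z\mathbf 1\{\|Z\|\le\tau\},\qquad S_\tau:=\sum_iZ_i\mathbf 1\{\|Z_i\|\le\tau\}-m_\tau .$$
On the event $\{\max_i\|Z_i\|\le\tau\}$, we have $S=S_\tau+m_\tau$. Put $(v_\tau,\lambda_\tau):=(v,\lambda)$ if $q\ge2$, and $v_\tau:=\lambda_\tau:=2A\tau^{2-q}/(2-q)$ if $q<2$.

**Lemma B.2.** *We have $\|m_\tau\|\le\frac q{q-1}A\tau^{1-q}$ and $\mathbb E\|S_\tau\|^2\le v_\tau$. For $\eta\in(0,1]$, $x>0$ and any unit vector $u$, each of the events*
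$$\{\|S_\tau\|\ge(1+\eta)\sqrt{v_\tau}+x\},\qquad\{|\langle S_\tau,u\rangle|\ge2\sqrt{\lambda_\tau}+x\}$$
*has probability at most $e^{-x^2/(3\lambda_\tau)}+c_{q,\eta}A\tau x^{-q-1}$.*

*Proof.* Since $Z$ is centered, the bound on $m_\tau$ is (B.4) with $r=1$. Truncating and centering do not increase second moments. Together with (B.4) for $r=2$ when $q<2$, this gives $\mathbb E\|S_\tau\|^2\le v_\tau$ and $\mathbb E\langle S_\tau,u\rangle^2\le\lambda_\tau$.

By (B.4), the moments of order $q+1$ of the centered summands add up to at most $2^{q+1}(q+1)A\tau$. Now apply (B.1) with $s=q+1>2$, first to $S_\tau$ and then to $\langle S_\tau,u\rangle$. ∎

**Proof of Proposition 5.1.** Take $\tau:=(3A/\delta)^{1/q}$, so that $\mathbb P[\max_i\|Z_i\|>\tau]\le\delta/3$. Use Lemma B.2 with $\eta=1$ and
$$x:=\sqrt{3\lambda_\tau\log(3/\delta)}+c_{q,1}^{1/(q+1)}\tau .$$
Both terms of the probability bound are at most $\delta/3$. Hence, with probability at least $1-\delta$,
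$$\|S\|\le2\sqrt{v_\tau}+x+\frac q{q-1}\tau .$$
This is the claim for $q\ge2$. For $q<2$, we have $v_\tau=\lambda_\tau=2\delta\tau^2/(3(2-q))$. Since $\delta\log(3/\delta)$ is bounded, the right side is at most $c_q\tau$. ∎

### B.4 Proof of Proposition 5.2

By (H1), the results of Appendix B.3 apply with $A:=K\delta t^q\le K\delta\Psi^q$.

**Step 1: the bulk.** We show that
$$\|a+S\|^2=\|a\|^2+v+o_{\mathbb P}(\Psi^2),\qquad\sup_{\|u\|=1}\mathbb P[|\langle S,u\rangle|>y\Psi]\to0\quad\text{for each }y>0.\tag{B.5}$$

For $q<2$, take $\tau=\Psi$. Then $\mathbb P[\max_i\|Z_i\|>\tau]\le K\delta$, $\|m_\tau\|=O(\delta\Psi)$ and $\mathbb E\|S_\tau\|^2=O(\delta\Psi^2)$. Thus $\|S\|=o_{\mathbb P}(\Psi)$, which gives (B.5).

For $q>2$, (H2) gives $\mathbb E\langle S,u\rangle^2\le\lambda=o(\Psi^2)$. This proves the second assertion and shows that $\langle a,S\rangle=o_{\mathbb P}(\Psi^2)$. It remains to expand $\|S\|^2$. The off-diagonal part satisfies
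$$\mathbb E\Big(\sum_{i\ne j}\langle Z_i,Z_j\rangle\Big)^2=2n(n-1)\,\mathbb E\langle Z_1,Z_2\rangle^2\le2\lambda v=o(\Psi^4).$$
The diagonal part $\sum_i\|Z_i\|^2$ has mean $v$. Split it at $\tau:=\delta^{1/q}\Psi$. By (B.4), the terms with $\|Z_i\|>\tau$ have total mean $O(\delta^{2/q}\Psi^2)$. The sum of the other terms has variance at most $\tau^2v\le\delta^{2/q}\Psi^4$. So the diagonal part is $v+o_{\mathbb P}(\Psi^2)$, and (B.5) follows.

By (H1), $\|Z_i\|=o_{\mathbb P}(\Psi)$. Hence (B.5) also holds for $S_{-i}:=S-Z_i$.

**Step 2: no large summand.** Fix $\theta\in(0,1)$. Apply Lemma B.2 with $\tau=\theta\Psi$, $x=\eta\Psi$ and, if $a\ne0$, $u=a/\|a\|$. In both cases $q<2$ and $q>2$,
$$\|m_\tau\|=o(\Psi),\qquad v_\tau=v+o(\Psi^2),\qquad\lambda_\tau\log(1/\delta)=o(\Psi^2).$$
The two events of the lemma therefore have total probability at most $(c\,\theta+o(1))\delta$, where $c$ depends only on $q$, $\eta$ and $K$.

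Suppose that neither event occurs and that $\max_i\|Z_i\|\le\tau$. For large $n$, we then have $\|S\|\le\sqrt v+3\eta\Psi$ and $|\langle a,S\rangle|\le2\eta\Psi^2$. This gives $\|a+S\|^2\le(1+19\eta)\Psi^2$. Consequently,
$$\mathbb P\big[\|a+S\|^2>(1+19\eta)\Psi^2,\ \max_i\|Z_i\|\le\theta\Psi\big]\le(c\,\theta+o(1))\,\delta.\tag{B.6}$$

**Step 3: one large summand.** Let $G_i$ be the event on which
$$\big|\|a+S_{-i}\|^2-\|a\|^2-v\big|\le\eta\Psi^2,\qquad|\langle S_{-i},Z_i\rangle|\le\eta\Psi\|Z_i\|,\qquad|\langle a,Z_i\rangle|\le\eta\|a\|t .$$
The variables $S_{-i}$ and $Z_i$ are independent. By Step 1, the conditional probability given $Z_i$ that one of the first two inequalities fails tends to zero, uniformly in $Z_i$. By (H3), the third fails with probability $o(\delta/n)$. With (H1), we obtain
$$\sum_i\mathbb P\big[\|Z_i\|>yt,\ G_i^c\big]=o(\delta)\qquad\text{for each fixed }y>0.\tag{B.7}$$
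On $G_i$, expand the square and use $2\|a\|t\le\Psi^2$ and $2\Psi\|Z_i\|\le\Psi^2+\|Z_i\|^2$. This gives
$$\big|\|a+S\|^2-\|a\|^2-v-\|Z_i\|^2\big|\le3\eta\Psi^2+\eta\|Z_i\|^2.\tag{B.8}$$

**Upper bound.** If $G_i$ holds and $\|Z_i\|\le(1+\eta)t$, then (B.8) gives
$$\|a+S\|^2\le\|a\|^2+v+(1+\eta)^3t^2+3\eta\Psi^2\le(1+10\eta)\Psi^2 .$$
Since $\Psi\ge t$, the event $\{\|a+S\|^2>(1+19\eta)\Psi^2\}$ is contained in the union of

- the event in (B.6),
- the events $\{\|Z_i\|>\theta t\}\cap G_i^c$, and
- the events $\{\|Z_i\|>(1+\eta)t\}$.

By (B.6), (B.7) and (H1), its probability is at most $(c\,\theta+(1+\eta)^{-q}+o(1))\delta$. Let $n\to\infty$ and then $\theta\downarrow0$.

**Lower bound.** If $G_i$ holds and $\|Z_i\|>(1-\eta)t$, then (B.8) gives
$$\|a+S\|^2>\|a\|^2+v+(1-\eta)^3t^2-3\eta\Psi^2\ge(1-6\eta)\Psi^2 .$$
By independence, (H1) and $\delta\to0$,
$$\mathbb P\big[\max_i\|Z_i\|>(1-\eta)t\big]\sim(1-\eta)^{-q}\delta .$$
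Subtracting the probability in (B.7) with $y=1-\eta$ completes the proof. ∎
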